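\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\ZZ{\mathbb{Z}}

\title{P-Completeness of Pairwise Stability in Two Sided Markets\\ with Linear Valuations and Integer Prices on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the one-to-one market of buyers and sellers in which prices are bounded integers and valuations are strictly increasing. We show that finding a pairwise stable outcome is P-complete already when the acceptable pairs form a path, there are no ties, and the valuations are linear with slopes within a factor $1+N^{\delta}/N$ of one. Here $N$ is the number of participants and $\delta>0$ is any constant. For linear valuations on a path, the problem is in NC if this factor is $1+(\log N)^{O(1)}/N$, or if prices are real. We also construct path markets with integer prices and slopes arbitrarily close to one in which every linear program describing the convex hull of the stable payoffs has $2^{\Omega(N/\log N)}$ inequalities.
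\end{abstract}

\section{Introduction}

In a two-sided matching market, members of one group form partnerships with members of another, sometimes in exchange for money. An outcome is stable when nobody would rather be alone and no two participants can both gain by dealing with each other. Once stable outcomes are known to exist, one asks how fast they can be found and how simply they can be described. Two standard goals are an NC algorithm, which runs in polylogarithmic time on polynomially many processors, and a small linear program. The usual evidence against the first goal is P-completeness, since a P-complete problem has no NC algorithm unless $\mathrm{P}=\mathrm{NC}$ \cite{GHR}.

The market without money is the marriage model of Gale and Shapley \cite{GS}. Vande Vate \cite{VV} and Rothblum \cite{Rot} described the convex hull of its stable matchings by a small linear system. Mayr and Subramanian \cite{MS} showed that the stable marriage problem is complete for the comparator circuit class $\mathrm{CC}\subseteq\mathrm{P}$; see also Cook, Filmus and L\^e \cite{CFL}. Comparator gates cannot copy a value, and the problem is not known to be P-complete.

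The market with real prices and valuations of slope one is the assignment game of Shapley and Shubik \cite{SS}. Its stable payoffs are the optimal dual solutions of a maximum weight matching problem, so they too have a small linear description. As far as we know, maximum weight matching has not been shown to be P-complete either; see \cite{GHR}.

Eriksson and Karlander \cite{EK} and Sotomayor \cite{Sot} combined the two models. Farooq \cite{Far} gave a polynomial algorithm for linear valuations with bounded real prices. Ali and Farooq \cite{AF} proved existence for linear valuations with bounded integer prices. Our starting point is the paper of Ali and Javaid \cite{AJ}, who extended this to all strictly increasing valuations. Their algorithm works in rounds, in each of which the unmatched sellers lower their prices simultaneously. They ask for an algorithm that is polynomial in the number $N$ of participants, and for the structure of the set of stable outcomes. The strongest completeness result known to us that bears on the linear case is the CC-hardness inherited from stable marriage.

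We prove limits in both directions, for linear valuations whose acceptable pairs form a path. First, finding any stable outcome, or only its matching, is P-complete, even without ties and with slopes within a factor $1+N^\delta/N$ of one (Theorem \ref{main}). This leaves room for sequential polynomial algorithms, but excludes NC algorithms unless $\mathrm P=\mathrm{NC}$. On a path, the hardness needs integer prices, long price ranges and unequal slopes together. If prices are real, or the ranges have polynomial length, or the slopes are within a factor $1+(\log N)^{O(1)}/N$ of one, then the problem is in NC (Theorem \ref{upper}). Second, with no complexity assumption, the convex hull of the stable payoffs can require $2^{\Omega(N/\log N)}$ inequalities, however close to one the slopes are required to be (Theorem \ref{xc}).

The reduction avoids the need to copy values between participants. It stores the whole computation in a single price, and the rounding of prices to integers does the computing. The closest earlier results concern arithmetic problems. Karloff and Ruzzo \cite{KR} showed that iterating the non-monotone operation $x\mapsto x\bmod b$ is P-complete; a market supplies only monotone maps. Lagarias \cite{Lag} proved NP-completeness for monotone integer programs with two variables per inequality, and Eisenbrand and Rothvo\ss{} \cite{ER} proved that optimizing over simultaneous roundings of one number (a mixing set) is NP-hard. Bria\'nski \emph{et al.} \cite{BLPPR} proved NP-hardness for path-like integer programs whose constraints may have more than two variables. We borrow the encoding of truth values by residues modulo primes from Stockmeyer and Meyer \cite{SM}. Theorem \ref{xc} is obtained by reduction from a bound of G\"o\"os, Jain and Watson \cite{GJW}.

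Section 2 fixes the model. Section 3 determines the stable outcomes of a chain of buyers and sellers. Section 4 encodes a circuit in a price. Section 5 gives the parallel algorithm, and Section 6 proves the lower bounds.

\section{The Model Description}

We use the model of \cite{AJ}. Let $U$ be the set of sellers, $V$ the set of buyers, and $N=|U|+|V|$. Each pair $(i,j)\in U\times V$ has integer bounds $\underline\pi_{ij}\le\overline\pi_{ij}$, and the integers between them are its \emph{feasible} prices. A trade at price $x$ is worth $f_{ij}(x)$ to the seller and $f_{ji}(-x)$ to the buyer. In this paper all valuations are linear:
\[
f_{ij}(x)=\alpha_{ij}x+\beta_{ij},\qquad f_{ji}(-x)=-\alpha_{ji}x+\beta_{ji}.
\]
The slopes $\alpha$ are positive, and all data are rational and written in binary.

An \emph{outcome} is a matching $X$ with a feasible price for each of its pairs. The payoffs $q_i$ and $r_j$ are the values of these trades, and are zero for unmatched participants. The outcome is \emph{pairwise stable}, or simply \emph{stable}, if
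\begin{description}
\item[(p1)] all payoffs are nonnegative, and
\item[(p2)] no pair $(i,j)$ has a feasible price $c$ with $f_{ij}(c)>q_i$ and $f_{ji}(-c)>r_j$.
\end{description}
A pair that violates (p2) \emph{blocks} the outcome. In the variant with \emph{real prices}, every real number between the bounds is feasible. Prices are integers unless this variant is named.

A pair is \emph{acceptable} if some feasible price gives both members a nonnegative value. Under (p1), other pairs can neither be matched nor block. In a \emph{path market} the participants are given in an order, sellers and buyers alternating, such that only consecutive participants form acceptable pairs. The \emph{spread} of a market is the least $\varepsilon\ge0$ such that all slopes lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. A market has \emph{no ties} if no participant gives the value zero to a feasible trade, or the same positive value to two different feasible trades.

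We call a search problem \emph{P-complete} if it is solvable in polynomial time and every problem in P reduces to it in logarithmic space, the answer being read from an arbitrary solution. We reduce from the following form of the circuit value problem, which is P-complete \cite{Lad,GHR}. A \emph{circuit} has gates $1,\dots,m$, where $m\ge2$, with values $z_k\in\{0,1\}$. The first has value $z_1=1$. Each later gate $k$ has two inputs $i,j<k$, possibly equal, and value $z_k=1-z_iz_j$. The task is to find $z_m$.

\section{The Characterization of Stable Outcomes in a Buyer Seller Chain}

A \emph{rounded map} of slope $a>0$ is a function $g:\ZZ\to\ZZ$ of the form $g(x)=\lceil ax+b\rceil$, with $a,b$ rational. If $D$ is a common denominator of $a$ and $b$, replacing $b$ by $b-1/(4D)$ does not change $g$. After this replacement, $ax+b$ is not a multiple of $1/2$ for any integer $x$.

Let $g_1,\dots,g_n$ be rounded maps, and write $g_k=\lceil h_k\rceil$ with $h_k(x)=a_kx+b_k$ adjusted in this way. Let $0\le T<W$ be integers. The \emph{chain} with these data has sellers $u_0,\dots,u_n$ and buyers $v_0,\dots,v_n$. Every pair has price bounds $0$ and $W$, and a trade at price $p$ has the following values.
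\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
\text{pair}&\text{value to the seller}&\text{value to the buyer}\\\hline
(u_k,v_k),\ 0\le k<n& p-\frac12& W+1-p\\
(u_n,v_n)& p-\frac12& T+\frac32-p\\
(u_k,v_{k-1}),\ 1\le k\le n& h_k(p)+\frac12& W+\frac12-p\\
\text{all other pairs}& p-W-1&-p-1
\end{array}
\]
This is a path market with $N=2n+2$, in the order $u_0,v_0,u_1,v_1,\dots,u_n,v_n$. It has no ties, and its slopes are $1,a_1,\dots,a_n$. The only perfect matching of the path is $X_0=\{(u_k,v_k)\mid 0\le k\le n\}$. Define
\begin{equation}\label{S}
S=\bigl\{x\in\{0,\dots,W-1\}^{n+1}\ \big|\ x_k\ge g_k(x_{k-1})\text{ for }1\le k\le n,\ \ x_n\le T\bigr\}.
\end{equation}

\begin{lemma}\label{chain}
In a chain the following hold.
\begin{description}
\item[(i)] The matching $X_0$ with prices $x_0+1,\dots,x_n+1$ is a stable outcome if and only if $x\in S$.
\item[(ii)] If $S\ne\emptyset$, then every stable outcome has the matching $X_0$.
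\end{description}
\end{lemma}

\begin{proof}
(i) Feasibility and (p1) together say that $0\le x_k\le W-1$ for all $k$ and $x_n\le T$. Assume that this holds. A matched pair cannot block, because a change of price hurts one of its members. Consider $(u_k,v_{k-1})$ at a price $c$. The buyer gains exactly when $W+\frac12-c>W-x_{k-1}$, that is, when $c\le x_{k-1}$. The seller gains exactly when $h_k(c)>x_k$. Since $h_k$ is increasing and $x_{k-1}$ is a feasible price, the pair blocks exactly when $h_k(x_{k-1})>x_k$. This is equivalent to $g_k(x_{k-1})>x_k$.

(ii) Fix $x\in S$ and a stable outcome. Call $k$ \emph{bad} if $u_k$ is not matched to $v_k$ and has payoff less than $x_k+\frac12$. If $k$ is bad, then $u_k$ would gain by trading with $v_k$ at the feasible price $x_k+1$. By (p2), the payoff of $v_k$ is at least his value for that trade, which is positive. So $v_k$ is matched to a seller other than $u_k$. Therefore $k<n$, and $v_k$ trades with $u_{k+1}$ at a price $c$ such that $W+\frac12-c\ge W-x_k$. Thus $c\le x_k$, and the payoff of $u_{k+1}$ is
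\[
h_{k+1}(c)+\tfrac12\le h_{k+1}(x_k)+\tfrac12<g_{k+1}(x_k)+\tfrac12\le x_{k+1}+\tfrac12 .
\]
So $k+1$ is bad as well. There is therefore no largest bad index, and hence no bad index. An unmatched seller would give a bad index, so the matching is perfect.
\end{proof}

We shall also need the inequalities in (\ref{S}) in the opposite direction. For a rounded map $g$, put $g^*(y)=\min\{x\in\ZZ\mid g(x)\ge y\}$. Then, for all integers $x$ and $y$,
\begin{equation}\label{adj}
x\ge g^*(y)\quad\Longleftrightarrow\quad y\le g(x).
\end{equation}

\section{The Encoding of a Circuit in a Price}

For integers $1\le e\le w$, define the \emph{insertion}
\[
\iota_{w,e}(x)=x+\left\lceil\frac{x-e+1}{w}\right\rceil .
\]
It is a strictly increasing rounded map of slope $(w+1)/w$, and $\iota_{w,e}(x+w)=\iota_{w,e}(x)+w+1$. On $\{0,\dots,w-1\}$ it fixes the numbers below $e$ and adds one to the others. In other words, it opens one gap in each period. The inequality $\iota_{w,e}(x)\ge y$ is equivalent to $(w+1)x-e+1>w(y-1)$, so
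\begin{equation}\label{iotastar}
\iota_{w,e}^*(y)=\left\lceil\frac{wy-w+e}{w+1}\right\rceil
\end{equation}
is a rounded map of slope $w/(w+1)$.

A \emph{doubling of period $s$} is a map $f(x)=2x+\varphi(x)$ on $\ZZ$, where $\varphi(x+s)=\varphi(x)$, $\varphi(0)\ge0$, and the values of $\varphi$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. A doubling is strictly increasing, and any multiple of a period is again a period. The next lemma is a periodic form of the familiar factorization of an increasing injection into maps that skip one value.

\begin{lemma}\label{factor}
Let $f$ be a doubling of period $s$. Let $e_1<\dots<e_s$ be the numbers in $\{1,\dots,2s-1\}$ that are not values of $f-f(0)$. Then
\[
f=f(0)+\iota_{2s-1,e_s}\circ\dots\circ\iota_{s+1,e_2}\circ\iota_{s,e_1}.
\]
\end{lemma}

\begin{proof}
The map $f-f(0)$ is strictly increasing and sends $0$ to $0$ and $s$ to $2s$. So it omits exactly $s$ numbers in between. Since $e_s\le 2s-1$, we have $e_l\le s+l-1$ for each $l$, and the insertions are defined.

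Let $I_l$ be the composition of the first $l$ insertions. It is strictly increasing, and $I_l(x+s)=I_l(x)+s+l$. We claim that it maps $\{0,\dots,s-1\}$ onto $\{0,\dots,s+l-1\}\setminus\{e_1,\dots,e_l\}$. This is clear for $l=0$. On $\{0,\dots,s+l-2\}$, the $l$th insertion fixes all numbers below $e_l$, among them the earlier gaps, and adds one to the rest. The claim follows by induction.

Thus $I_s$ and $f-f(0)$ are increasing maps of $\{0,\dots,s-1\}$ onto the same set, so they agree there. Both grow by $2s$ when $x$ grows by $s$, so they agree everywhere.
\end{proof}

For example, $\iota_{2,1}$ sends $0,1,2,3$ to $0,2,3,5$, and $\iota_{3,2}$ sends these to $0,3,4,7$. The composition is the doubling $2x+(x\bmod2)$.

A doubling reads a residue of $x$ and appends a signed binary digit. We now show that this is enough to evaluate a circuit with $m$ gates. Let $\ell_1<\dots<\ell_m$ be the first $m$ odd primes, so that $\ell_m=O(m\log m)$. Put
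\[
t=m\lceil\log_2\ell_m\rceil,\qquad M_k=\prod_{j\ne k}\ell_j .
\]
Each $M_k$ is odd and less than $2^t$. Define
\begin{equation}\label{Y}
Y_0=0,\qquad Y_k=2^tY_{k-1}+z_kM_k\quad(1\le k\le m).
\end{equation}
Then $0\le Y_m<2^{mt}$ and $Y_m\bmod2=z_m$. For $i\le k$ we have $Y_k\equiv2^{t(k-i)}z_iM_i\pmod{\ell_i}$, and therefore
\begin{equation}\label{read}
\ell_i\text{ divides }Y_k\quad\Longleftrightarrow\quad z_i=0 .
\end{equation}

\begin{lemma}\label{circuit}
From a circuit with $m$ gates one can list, in space $O(\log m)$, a sequence of $mt$ doublings of period at most $\ell_m^2$ whose composition $F$ satisfies $F(0)=Y_m$.
\end{lemma}

\begin{proof}
For each gate $k$ we give $t$ doublings that take $Y_{k-1}$ to $Y_k$. The first is $x\mapsto2x+\varphi_k(x)$. Here $\varphi_1$ is the constant $1$, and for a gate $k$ with inputs $i,j$,
\[
\varphi_k(x)=\begin{cases}1&\text{if $\ell_i$ or $\ell_j$ divides $x$},\\0&\text{otherwise}.\end{cases}
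\]
This function has period $\ell_i\ell_j$. By (\ref{read}), $\varphi_k(Y_{k-1})=z_k$.

For $1\le l\le t$ let $\mu_l=2\lfloor M_k/2^{t-l+1}\rfloor+1$. These numbers are odd, $\mu_1=1$ and $\mu_t=M_k$. For $l<t$, the difference $d_l=\mu_{l+1}-2\mu_l$ equals $1$ or $-1$, according as the binary digit of $M_k$ of weight $2^{t-l}$ is $1$ or $0$. The remaining doublings for gate $k$ are
\[
x\mapsto2x+d_l\,(x\bmod2),\qquad l=1,\dots,t-1,
\]
each of period $2$.

After $l$ doublings the current number is $2^lY_{k-1}+z_k\mu_l$. This holds for $l=1$. If it holds for $l$, then the number has parity $z_k$, so the next doubling gives $2^{l+1}Y_{k-1}+z_k(2\mu_l+d_l)$, as required. For $l=t$ we obtain $Y_k$.

The list depends on the wiring of the circuit and on the digits of the $M_k$, and is written without knowing any $z_k$. The digits of a product of many integers can be computed in logarithmic space \cite{CDL}. All other numbers involved have $O(\log m)$ bits.
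\end{proof}

\section{An Algorithm for Finding a Stable Outcome on a Path}

Before proving hardness, we show what can be done on an arbitrary path market. Number its participants $1,\dots,N$ in order. Describe a trade between $k$ and $k+1$ by the amount $x$ that $k+1$ receives, which is the price or its negative. Let $\overline x_k$ be the largest feasible amount. The trade is worth $A_k-\alpha_kx$ to $k$ and $B_k+\gamma_kx$ to $k+1$, where $\alpha_k$ and $\gamma_k$ are slopes of the market. Define
\[
\Phi_k(\rho)=\max\bigl(\{0\}\cup\{B_k+\gamma_kx\mid x\text{ feasible},\ A_k-\alpha_kx\ge\rho\}\bigr),
\qquad
\Psi_k(\rho)=B_k+\gamma_k\frac{A_k-\rho}{\alpha_k},
\]
and
\begin{equation}\label{rho}
\rho_1=0,\qquad\rho_{k+1}=\Phi_k(\rho_k).
\end{equation}
Put $R_{k+1}=\{0,\,B_k+\gamma_k\overline x_k\}$. By the definition of $\Phi_k$,
\begin{equation}\label{cases}
\rho_{k+1}\in R_{k+1}\qquad\text{or}\qquad\rho_{k+1}=B_k+\gamma_k\left\lfloor\frac{A_k-\rho_k}{\alpha_k}\right\rfloor .
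\end{equation}
The algorithm evaluates (\ref{rho}) in blocks so short that rounding errors grow by only a constant factor within a block.

\begin{description}
\item[Input:] A path market of spread $\varepsilon\le1$.
\item[Output:] A stable outcome.
\item[Step 0:] Put $d=\min\{N,\lceil1/\varepsilon\rceil\}$, with $d=N$ if $\varepsilon=0$. Put $a=1$ and $\rho_1=0$.
\item[Step 1:] Put $b=\min\{a+d,N\}$. A \emph{start} is the pair $(a,\rho_a)$ or a pair $(j,\sigma)$ with $a<j\le b$ and $\sigma\in R_j$. Let $C_a=\{\rho_a\}$. For $a<k\le b$, let $C_k$ consist of $R_k$ and all numbers in $B_{k-1}+\gamma_{k-1}\ZZ$ that are within $55d$ of $\Psi_{k-1}\circ\dots\circ\Psi_j(\sigma)$ for some start $(j,\sigma)$ with $j<k$.
\item[Step 2:] For $a\le k<b$ and $\sigma\in C_k$, draw an arc from $(k,\sigma)$ to $(k+1,\Phi_k(\sigma))$ if $\Phi_k(\sigma)\in C_{k+1}$. Read $\rho_{a+1},\dots,\rho_b$ from the path that begins at $(a,\rho_a)$. If $b<N$, put $a=b$ and go to Step 1.
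\item[Step 3:] Begin with $k=N$, and repeat the following while $k\ge1$. If $\rho_k=0$, leave $k$ unmatched and decrease $k$ by one. Otherwise match $k$ with $k-1$ at the amount that attains $\Phi_{k-1}(\rho_{k-1})$, and decrease $k$ by two.
\end{description}

\begin{lemma}\label{sweep}
In any path market, with integer or real prices, Step 3 applied to the numbers (\ref{rho}) gives a stable outcome.
\end{lemma}

\begin{proof}
Every participant $k$ receives at least $\rho_k\ge0$, so (p1) holds. Suppose that $k$ gains by trading with $k+1$ at a feasible amount $x$. Then $A_k-\alpha_kx>\rho_k$, so $B_k+\gamma_kx\le\rho_{k+1}$, and $k+1$ does not gain. Thus (p2) holds.
\end{proof}

\begin{lemma}\label{candidates}
In Step 1 we have $\rho_k\in C_k$ and $|C_k|=O(d^2)$ for all $a<k\le b$.
\end{lemma}

\begin{proof}
Let $\lambda=1+\varepsilon$. Since $\varepsilon d\le2$, we have $\lambda^{2d}\le\exp(4)<55$. Let $j\le k$ be the largest index for which $(j,\rho_j)$ is a start. If $j=k$, then $\rho_k\in R_k$. Otherwise the second case of (\ref{cases}) holds at every step from $j$ to $k$. Each such step differs from the corresponding affine map $\Psi_i$ by at most $\lambda$, and each $\Psi_i$ multiplies distances by at most $\lambda^2$. Hence
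\[
\bigl|\rho_k-\Psi_{k-1}\circ\dots\circ\Psi_j(\rho_j)\bigr|\le\lambda\bigl(1+\lambda^2+\dots+\lambda^{2(d-1)}\bigr)\le55d .
\]
Also $\rho_k\in B_{k-1}+\gamma_{k-1}\ZZ$, so $\rho_k\in C_k$. There are at most $2d+1$ starts, and each contributes $O(d)$ numbers because $\gamma_{k-1}\ge1/2$.
\end{proof}

\begin{theorem}\label{upper}
Consider a path market with linear valuations, spread $\varepsilon$ and input length $L$. A stable outcome can be found in polynomial time, and in parallel time $(1+\varepsilon N)(\log L)^{O(1)}$ on $L^{O(1)}$ processors. If prices are real, or if every pair has $L^{O(1)}$ feasible prices, then parallel time $(\log L)^{O(1)}$ suffices for every spread.
\end{theorem}

\begin{proof}
With integer prices, each $\rho_k$ is zero or the value of a feasible trade, so it has polynomial length. Evaluating (\ref{rho}) in order and applying Lemma \ref{sweep} gives a polynomial algorithm. Arithmetic, comparison and rounding of rationals are in NC, so this also gives the parallel bound when $\varepsilon>1$.

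For $\varepsilon\le1$ we use the algorithm above, which is correct by Lemmas \ref{sweep} and \ref{candidates}. The affine maps in Step 1 are composed along balanced binary trees. The path in Step 2 and the indices visited in Step 3 are found by pointer jumping. So each step is in NC, and Steps 1 and 2 are executed at most $1+\varepsilon N$ times.

In the last two cases we use a single block, with $d=N$. With real prices the floor disappears from (\ref{cases}). We may then take $C_k$ to be $R_k$ together with the exact numbers $\Psi_{k-1}\circ\dots\circ\Psi_j(\sigma)$. With polynomially many feasible prices, we take $C_k$ to consist of $0$ and the numbers $B_{k-1}+\gamma_{k-1}x$ for all feasible $x$.
\end{proof}

\section{Hardness of Pairwise Stability}

Lemma \ref{circuit} leaves the value of the circuit in the last digit of a very large number. A buyer cannot test that digit by comparing a price with a fixed threshold. We therefore run the computation from both ends of the chain, and let the two copies differ only in that digit.

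\begin{lemma}\label{reduction}
There is an absolute constant $c$ with the following property. From a circuit with $m$ gates and an integer $Q\ge1$ one can construct, in space $O(\log(mQ))$, a chain such that:
\begin{description}
\item[(i)] $Q\le N\le m^cQ$, and every slope is $1$, $(w+1)/w$ or $w/(w+1)$ for an integer $w$ with $Q\le w\le N$;
\item[(ii)] if $z_m=0$, then every stable outcome matches all participants, and if $z_m=1$, then no stable outcome does.
\end{description}
In particular, the spread is at most $1/Q\le m^c/N$.
\end{lemma}

\begin{proof}
Take $F$ from Lemma \ref{circuit}. Let $F^+$ be $F$ followed by the doubling $2x+(x\bmod2)$, and let $F^-$ be $F$ followed by the doubling $2x$. Then
\begin{equation}\label{pm}
F^+(0)=2Y_m+z_m,\qquad F^-(0)=2Y_m .
\end{equation}
Multiply the period of each doubling by $Q$ and apply Lemma \ref{factor}. This gives
\[
F^+=g_\nu\circ\dots\circ g_1,\qquad F^-=\tilde g_{\nu'}\circ\dots\circ\tilde g_1,
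\]
where each factor is an insertion $\iota_{w,e}$ with $w\ge Q$, or a translation by $0$ or $1$. Form the chain with $T=0$, $W=2^{mt+1}$ and the $n=\nu+\nu'$ maps
\[
g_1,\ \dots,\ g_\nu,\ \tilde g_{\nu'}^{\,*},\ \dots,\ \tilde g_1^{\,*}.
\]
These are rounded maps, by (\ref{iotastar}) and because $g^*=g^{-1}$ for a translation $g$.

There are $2(mt+1)$ doublings. Each has a period $s$ with $Q\le s\le\ell_m^2Q$ and contributes $s+1$ maps, in which $w<2s$. This proves (i). The numbers $e_l$ of Lemma \ref{factor} are found by scanning one period. Apart from the power of two $W$, all numbers in the valuations have $O(\log(mQ))$ bits. This gives the space bound.

By (\ref{adj}), the inequalities between consecutive coordinates in (\ref{S}) read
\[
x_k\ge g_k(x_{k-1})\quad(1\le k\le\nu),\qquad x_{n-k}\le\tilde g_k(x_{n-k+1})\quad(1\le k\le\nu').
\]
Let $x\in S$. Since $x_0\ge0$, $x_n\le0$ and all the maps are increasing, we get $F^+(0)\le x_\nu\le F^-(0)$. By (\ref{pm}), this forces $z_m=0$.

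Conversely, let $z_m=0$. Put $x_0=x_n=0$, and define the other coordinates from the two ends by taking equality in the displayed inequalities. By (\ref{pm}), both definitions of $x_\nu$ give $2Y_m$. Every factor $g$ of $F^+$ or $F^-$ satisfies $g(y)\ge y$ for $y\ge0$. Hence all coordinates lie between $0$ and $2Y_m<W$, and $x\in S$.

So $S\ne\emptyset$ exactly when $z_m=0$. Part (ii) now follows from Lemma \ref{chain}.
\end{proof}

Our main result follows by choosing $Q$.

\begin{theorem}\label{main}
Fix $\delta>0$. Finding a stable outcome is P-complete for path markets with integer prices, linear valuations, no ties and spread at most $N^\delta/N$. This remains true if only the matching is required, and if every slope is a ratio of two positive integers not exceeding $N+1$.
\end{theorem}

\begin{proof}
The problem is solvable in polynomial time by Theorem \ref{upper}. Apply Lemma \ref{reduction} with $Q=m^{\lceil c/\delta\rceil}$. The construction uses space $O(\log m)$, and the spread is at most $m^c/N\le Q^\delta/N\le N^\delta/N$. The matching of any stable outcome is perfect exactly when $z_m=0$.
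\end{proof}

By Theorem \ref{upper}, the problem is in NC when the spread is $(\log N)^{O(1)}/N$. Under a stronger hypothesis than $\mathrm P\ne\mathrm{NC}$, the polylogarithm cannot be replaced by any function that outgrows all polylogarithms.

\begin{theorem}\label{threshold}
Let $H(N)/(\log N)^k\to\infty$ for every $k$. Suppose that an NC algorithm finds a stable outcome in every path market with integer prices, linear valuations, no ties and spread at most $H(N)/N$. Then $\mathrm P\subseteq\mathrm{DSPACE}(n^\eta)$ for every $\eta>0$.
\end{theorem}

\begin{proof}
An NC algorithm can be simulated in space $O((\log L)^b)$ on inputs of length $L$, for some constant $b\ge1$. Fix a rational $\zeta>0$ and apply Lemma \ref{reduction} with $Q=2^{\lceil m^\zeta\rceil}$. Since $\log_2N\ge m^\zeta$, we have $H(N)\ge m^c$ for all large $m$. So the algorithm applies to the chain.

The chain has input length $2^{O(m^\zeta)}$, and each of its bits can be recomputed in space $O(m^\zeta)$ whenever it is needed. The circuit is therefore evaluated in space $O(m^{b\zeta})$. Since $\zeta$ is arbitrary and the circuit value problem is P-complete under logspace reductions, the assertion follows.
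\end{proof}

We turn to the structure of the stable outcomes. The \emph{stable payoff polytope} of a market is the convex hull of the vectors $(q,r)$ of its stable outcomes. The \emph{extension complexity} of a polytope is the least number of inequalities in a linear system, with any number of auxiliary variables and equations, whose solution set projects onto it. It does not increase on passing to a face or to an affine image.

We use the following result \cite[Theorem 1 and the remark after it]{GJW}. There is a family of graphs $G$ of bounded degree for which the convex hull of the indicator vectors of the independent sets has extension complexity $2^{\Omega(m/\log m)}$, where $m$ is the number of vertices.

\begin{theorem}\label{xc}
For infinitely many $N$, and for every $0<\varepsilon\le1$, there is a path market with $N$ participants, integer prices, linear valuations, no ties and spread at most $\varepsilon$ whose stable payoff polytope has extension complexity $2^{\Omega(N/\log N)}$. The implied constant is absolute, and every number in the market has $O(N+\log(1/\varepsilon))$ bits.
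\end{theorem}

\begin{proof}
Let $G$ be one of these graphs, with vertices $1,\dots,m$. Put $\kappa=\lceil\log_2(1/\varepsilon)\rceil$ and $\kappa_i=\kappa+2i$. Let $\theta_1,\dots,\theta_K$ list the numbers
\[
2^{-j}\quad(\kappa\le j\le\kappa+2m)\qquad\text{and}\qquad2^{-\kappa_i}+2^{-\kappa_j}\quad(ij\text{ an edge of }G).
\]
Then $K=\Theta(m)$ and $0<\theta_l\le\varepsilon$. Let $g_l(y)=\lfloor(1+\theta_l)y\rfloor$. This is a strictly increasing rounded map, since $\lfloor a/D\rfloor=\lceil(a-D+1)/D\rceil$ for integers $a$ and $D\ge1$. Also $g_l^*(y)=\lceil y/(1+\theta_l)\rceil$ is a rounded map.

Form the chain with the maps $g_1,g_1^*,\dots,g_K,g_K^*$, with $T=2^{\kappa+2m}-1$ and $W=2T+1$. It has $N=4K+2$ participants and the stated spread and bit length. By (\ref{adj}), the inequalities between consecutive coordinates in (\ref{S}) read
\begin{equation}\label{squeeze}
g_l(x_{2l-2})\le x_{2l-1}\le g_l(x_{2l})\qquad(1\le l\le K).
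\end{equation}
The zero vector lies in $S$. By Lemma \ref{chain}, the stable payoff polytope is therefore affinely isomorphic to $\operatorname{conv}S$.

As the $g_l$ are strictly increasing, (\ref{squeeze}) gives $x_0\le x_2\le\dots\le x_{2K}$ on $S$. So the equation $x_0=x_{2K}$ defines a face $P_1$ of $\operatorname{conv}S$. It is the convex hull of the points
\[
x_0=x_2=\dots=x_{2K}=y,\qquad x_{2l-1}=y+\lfloor\theta_ly\rfloor\qquad(y=0,\dots,T).
\]
On these points, each $\lfloor\theta_ly\rfloor=x_{2l-1}-x_0$ is a linear function of $x$. The same is then true of the binary digits
\[
D_j=\lfloor2^{-j}y\rfloor-2\lfloor2^{-j-1}y\rfloor\qquad(\kappa\le j<\kappa+2m)
\]
and, for each edge $ij$, of the carry
\[
E_{ij}=\lfloor(2^{-\kappa_i}+2^{-\kappa_j})y\rfloor-\lfloor2^{-\kappa_i}y\rfloor-\lfloor2^{-\kappa_j}y\rfloor .
\]
All these linear functions are nonnegative on $P_1$. Hence the equations $D_{\kappa_i-2}=0$ for all vertices and $E_{ij}=0$ for all edges define a face $P_2$ of $P_1$.

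Write $\xi_i=D_{\kappa_i-1}$. When $D_{\kappa_i-2}=0$, the fractional part of $2^{-\kappa_i}y$ lies in $[\xi_i/2,\ \xi_i/2+1/4)$. Two such fractional parts have sum at least one exactly when $\xi_i=\xi_j=1$, so $E_{ij}=\xi_i\xi_j$. Thus $\xi$ is the indicator vector of an independent set at every point of $S\cap P_2$. Every independent set $I$ occurs, by taking $y=\sum_{i\in I}2^{\kappa_i-1}$. So the linear map $\xi$ sends $P_2$ onto the independent set polytope of $G$. Since $N=\Theta(m)$, the bound follows from \cite{GJW}.
\end{proof}

\noindent\textbf{Remark:} The set $S$ is closed under coordinatewise minimum and maximum. So the stable outcomes in Theorem \ref{xc} form a distributive lattice and all have the same matching, and still they have no small linear description. In a chain whose slopes are exactly one, (\ref{S}) is a system of difference constraints with integer right-hand sides. In that case $\operatorname{conv}S$ is described by $O(N)$ inequalities.

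\section{Conclusion}

With integer prices, pairwise stability can express every polynomial time computation, even on a path with no ties and linear valuations of nearly equal slopes. Hence the algorithm of \cite{AJ} cannot be replaced by an NC algorithm unless $\mathrm P=\mathrm{NC}$. For linear valuations on a path, the problem is in NC at spread $(\log N)^{O(1)}/N$ and P-complete at spread $N^\delta/N$. The small linear description of the core of the assignment game does not extend to markets with integer prices, however small a positive spread is allowed. Our reduction uses a number of different slopes that grows with the circuit. We do not know whether a fixed finite set of slopes suffices for P-completeness, or whether the problem is P-complete on general bipartite graphs when every slope is one.

\begin{thebibliography}{99}\small
\bibitem{AF} Y. Ali and R. Farooq. Pairwise stability in a two-sided matching market with indivisible goods and money. \emph{J. Oper. Res. Soc. Japan} 54 (2011).
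\bibitem{AJ} Y. Ali and A. Javaid. Pairwise stability in two sided market with strictly increasing valuation functions. \emph{Discrete Math. Theor. Comput. Sci.} 19(1) (2017), \#10. arXiv:1603.05064.
\bibitem{BLPPR} M. Bria\'nski, A. Lassota, K. Pek\'arkov\'a, M. Pilipczuk and J. Reuter. On integer programs that look like paths. arXiv:2510.22430 (2025).
\bibitem{CDL} A. Chiu, G. Davida and B. Litow. Division in logspace-uniform $\mathrm{NC}^1$. \emph{RAIRO Theor. Inform. Appl.} 35 (2001).
\bibitem{CFL} S. A. Cook, Y. Filmus and D. T. M. L\^e. The complexity of the comparator circuit value problem. \emph{ACM Trans. Comput. Theory} 6 (2014). arXiv:1208.2721.
\bibitem{ER} F. Eisenbrand and T. Rothvo\ss. New hardness results for Diophantine approximation. \emph{Proc. APPROX} (2009).
\bibitem{EK} K. Eriksson and J. Karlander. Stable matching in a common generalization of the marriage and assignment models. \emph{Discrete Math.} 217 (2000).
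\bibitem{Far} R. Farooq. A polynomial-time algorithm for a stable matching problem with linear valuations and bounded side payments. \emph{Japan J. Indust. Appl. Math.} 25 (2008).
\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69 (1962).
\bibitem{GJW} M. G\"o\"os, R. Jain and T. Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.} 47 (2018). arXiv:1604.07062.
\bibitem{GHR} R. Greenlaw, H. J. Hoover and W. L. Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.
\bibitem{KR} H. J. Karloff and W. L. Ruzzo. The iterated mod problem. \emph{Inform. and Comput.} 80 (1989).
\bibitem{Lad} R. E. Ladner. The circuit value problem is log space complete for P. \emph{SIGACT News} 7 (1975).
\bibitem{Lag} J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. \emph{SIAM J. Comput.} 14 (1985).
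\bibitem{MS} E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. \emph{J. Comput. System Sci.} 44 (1992).
\bibitem{Rot} U. G. Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Math. Programming} 54 (1992).
\bibitem{SS} L. S. Shapley and M. Shubik. The assignment game I: The core. \emph{Internat. J. Game Theory} 1 (1972).
\bibitem{Sot} M. Sotomayor. Existence of stable outcomes and the lattice property for a unified matching market. \emph{Math. Social Sci.} 39 (2000).
\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. \emph{Proc. STOC} (1973).
\bibitem{VV} J. H. Vande Vate. Linear programming brings marital bliss. \emph{Oper. Res. Lett.} 8 (1989).
\end{thebibliography}

\end{document}
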